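# Slack-adapted roundings and cube-root complexity bounds for linear programming in relative scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the maximal absolute value of $m$ linear functions of $n$ variables over a hyperplane, with relative accuracy $\delta\in(0,1]$. We give a randomized method which, in exact arithmetic, solves this problem by $\tilde O((n/\delta)^{1/3})$ weighted least-squares systems. The best earlier bounds known to us are $\tilde O(n^{1/3}\delta^{-2/3})$ and $\tilde O(\sqrt n)$. The method uses ellipsoidal roundings adapted to the square roots of the current slacks. The same roundings give a deterministic gradient scheme with $\tilde O(\sqrt{n/\delta})$ iterations and polylogarithmically many matrix inversions. We also prove a lower bound with the same two exponents. For $n^{-1/2+\eta}\le\delta\le\delta_0(\eta)$, every method that reads the rows sequentially and keeps polynomially many bits needs $(n/\delta)^{1/3}$ passes, up to logarithmic factors, on some problems with polynomially many rows.

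**Keywords:** linear programming, Chebyshev approximation, relative accuracy, ellipsoidal rounding, gradient methods, lower complexity bounds.

## 1 Introduction

**Motivation.** Let $a_1,\dots,a_m$ span $R^n$, $n\ge2$, and let $d\ne0$. Consider the problem

$$
f^*=\min_x\Big\{f(x)\stackrel{\rm def}{=}\max_{1\le i\le m}|\langle a_i,x\rangle|:\ \langle d,x\rangle=1\Big\}. \tag{1.1}
$$

It contains $\ell_\infty$-regression. Its dual is the $\ell_1$-minimization problem

$$
1/f^*=\min_\lambda\Big\{\|\lambda\|_1:\ \sum_{i=1}^m\lambda_ia_i=d\Big\}. \tag{1.2}
$$

A feasible point $x$ has *relative accuracy* $\delta$ if $f(x)\le(1+\delta)f^*$.

Nesterov [13] showed that one ellipsoidal rounding of $\mathrm{Conv}\{\pm a_i\}$ allows a gradient scheme to find such a point in $O(\frac{\sqrt{n\ln m}}{\delta}\ln n)$ iterations. He obtained the same bound for packing problems, for which $\tilde O(1/\delta)$ iterations are now known to suffice [7].

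For (1.1), later work used a stronger elementary operation: the solution of a linear system with a matrix $\sum_iu_ia_ia_i^*$, $u>0$. We call this a *weighted system*. Bounds of order $m^{1/3}\mathrm{poly}(1/\delta)$ on the number of such systems go back to [5, 4]. The dependence on the accuracy was reduced to $\delta^{-2/3}$ in the leading term by [8, 3]. Jambulapati, Liu and Sidford [9] combined the method of [3] with a rounding and obtained $\tilde O(n^{1/3}\delta^{-2/3})$. The interior-point method of Lee and Sidford [10] needs $\tilde O(\sqrt n)$ systems. Thus the known low-accuracy methods lose their advantage already at $\delta=n^{-1/4}$.

The methods of [13, 9] choose their ellipsoid once. In the resulting norm, the solution is at distance $\sqrt n$ from the starting point, and the smoothed objective is close to a quadratic function only at distances of order $\delta$. The ratio $\sqrt n/\delta$ determines their complexity. We show that recomputing the ellipsoid reduces this ratio to $\sqrt{n/\delta}$. This gives the following bounds.

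| Operation counted | Earlier bound | This paper |
|---|---|---|
| Gradient iterations (plus polylogarithmically many roundings) | $\tilde O(\sqrt n/\delta)$ [13] | $\tilde O(\sqrt{n/\delta})$ |
| Weighted systems | $\tilde O(\min\{n^{1/3}\delta^{-2/3},\sqrt n\})$ [9, 10] | $\tilde O((n/\delta)^{1/3})$ |

Our second bound improves on both earlier ones for $n^{-1/2}\ll\delta\ll1$. Both of our bounds also apply to (1.2).

On essentially the same range, we prove that $(n/\delta)^{1/3}$ passes over the data are necessary, up to logarithmic factors, for every method with polynomial memory. The closest published lower bound known to us [1] concerns the dependence on $m$ in dimension two. Our upper bounds assume exact arithmetic, whereas the lower bound measures memory in bits. We do not analyze round-off errors.

We use several known tools. The reweighting in Section 2.1 adapts the iteration of [6], and weighted barriers tied to leverage scores come from [10]. The acceleration theorem of [3] is used without change. The lower bound combines pointer chasing [14] with a chain of almost orthogonal vectors, as in [11]. The new elements are the roundings of Section 2.2, the procedure that maintains them, and the multiscale kernels of Section 4.2.

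**Contents.** Section 2 defines the slack-adapted roundings and shows how to update them. Section 3 describes the method for (1.1) and bounds its complexity. Section 4 proves the lower bound.

**Notation.** For $G\succ0$ we write $\|x\|_G=\langle Gx,x\rangle^{1/2}$ and $\|a\|_G^*=\langle a,G^{-1}a\rangle^{1/2}$. The operator $aa^*$ maps $x$ to $\langle a,x\rangle a$. We put $[N]=\{1,\dots,N\}$. The symbol $\tilde O$ hides a fixed power of $\ln(m/\delta)$.

## 2 Roundings adapted to the slacks

In Sections 2 and 3 we append the vectors $-a_i$ to the list, so that it has $M=2m$ members. Define

$$
s_i(x)=1-\langle a_i,x\rangle,\qquad P=\{x:\ s(x)\ge0\}=\{x:\ f(x)\le1\}.
$$

On $P$ all slacks satisfy $0\le s_i\le2$. Problem (1.1) is equivalent to finding $\psi^*=\max_{x\in P}\langle d,x\rangle=1/f^*$. Let $x^*$ be a maximizer and put $\rho(x)=\psi^*-\langle d,x\rangle$. On $P$ we have $0\le\rho\le2\psi^*$. For $u\in R^M$, $u>0$, let $G(u)=\sum_iu_ia_ia_i^*$. We may assume that all $a_i\ne0$.

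### 2.1 Reweighting the rows

Let $J=\lceil\log_2(2M)\rceil$ and $w_i^0=n/M$. For $j=0,\dots,J-1$, suppose that positive vectors $b^j,u^j$ are chosen, possibly depending on $w^j$, with $u_i^j\ge w_i^j/b_i^j$. Define

$$
w_i^{j+1}=\frac{w_i^j}{b_i^j}\,\omega_i^j,\qquad\text{where}\quad \big(\|a_i\|^*_{G(u^j)}\big)^2\le\omega_i^j\le2\big(\|a_i\|^*_{G(u^j)}\big)^2. \tag{2.1}
$$

Denote by $\bar u$ and $\bar b$ the arithmetic means of the vectors $u^j$ and $b^j$.

**Lemma 1** *For all $j$ we have $\sum_iw_i^j\le2n$. Moreover, $(\|a_i\|^*_{G(\bar u)})^2\le2\bar b_i$ for all $i$.*

**Proof:**
The numbers $u_i(\|a_i\|^*_{G(u)})^2$ do not exceed one, and their sum is $n$. This gives the first statement and the bound $w_i^J\le2$. Therefore

$$
\prod_{j=0}^{J-1}\frac{(\|a_i\|^*_{G(u^j)})^2}{b_i^j}\le\frac{w_i^J}{w_i^0}\le2^J. \tag{2.2}
$$

The function $(\|a_i\|_G^*)^{-2}=\min\{\|x\|_G^2:\langle a_i,x\rangle=1\}$ is concave in $G$. Hence $(\|a_i\|^*_{G(\bar u)})^2$ does not exceed the geometric mean of the numerators in (2.2). It remains to bound the geometric mean of the denominators by $\bar b_i$. $\square$

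### 2.2 Centered pairs

Fix $\delta\in(0,1]$ and set $\epsilon=\delta/128$, $\nu=32n$. Let $t>0$. We call a pair $(\bar x,u)$, $u>0$, *$t$-centered* if the following conditions hold with $G=G(u)$:

$$
s_i(\bar x)\ge\epsilon\ \ \forall i,\qquad t\rho(\bar x)\le\nu, \tag{2.3}
$$

$$
\langle u,s(y)\rangle\le\nu+t\rho(y)\quad\forall y\in P, \tag{2.4}
$$

$$
(\|a_i\|_G^*)^2\le260\,s_i(\bar x)\quad\forall i. \tag{2.5}
$$

Note that (2.5) contains the first power of the slack. The usual interior-point ellipsoid corresponds to its square.

**Lemma 2** *If $(\bar x,u)$ is $t$-centered, then*

$$
\|y-\bar x\|_G^2\le6\nu+2t\rho(y)\quad\forall y\in P, \tag{2.6}
$$

$$
\frac{|\langle a_i,h\rangle|}{s_i(\bar x)}\le\sqrt{260/\epsilon}\;\|h\|_G\quad\forall h\in R^n,\ \forall i. \tag{2.7}
$$

**Proof:**
The slacks lie in $[0,2]$, so $(s_i(y)-s_i(\bar x))^2\le2s_i(y)+2s_i(\bar x)$. Multiply by $u_i$, sum over $i$, and apply (2.4) to $y$ and to $\bar x$. With (2.3), this gives (2.6). Inequality (2.7) follows from (2.5) and $s_i(\bar x)\ge\epsilon$. $\square$

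Thus the nearly optimal points lie within distance $O(\sqrt n)$ of $\bar x$. At the same time, a step of length $\sqrt\delta$ changes each slack by at most a constant multiple of its value.

**Lemma 3** *Run (2.1) with $b_i^j=1$ and $u^j=w^j$. Put $G=G(\bar u)$ and $t_0=\sqrt n/\|d\|_G^*$. Then $(0,\bar u)$ is $t_0$-centered, and $t_0\psi^*\ge\sqrt{n/2}$.*

**Proof:**
By Lemma 1, $\sum_i\bar u_i\le2n$ and $(\|a_i\|_G^*)^2\le2$. Hence

$$
\{y:\|y\|_G^2\le\tfrac12\}\subseteq P\subseteq\{y:\|y\|_G^2\le2n\},
$$

and $\sqrt{n/2}\le t_0\psi^*\le\sqrt2\,n$. Also, $s_i(0)=1$, and $\langle\bar u,s(y)\rangle\le4n$ on $P$. These facts imply (2.3)–(2.5). $\square$

### 2.3 Doubling the parameter

In this subsection $(\bar x,u)$ is a $t$-centered pair, $G=G(u)$, and

$$
t\psi^*\le2\nu/\delta. \tag{2.8}
$$

By (2.6), $\|y-\bar x\|_G^2\le14\nu/\delta$ on $P$. Therefore

$$
\xi\,\|y-y'\|_G\le1\quad\forall y,y'\in P,\qquad\text{where }\ \xi\stackrel{\rm def}{=}\tfrac1{50}\sqrt{\delta/n}. \tag{2.9}
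$$

We need a version of the logarithmic barrier that is defined on the whole line. Let

$$
r(z)=\tfrac12\big(z+\sqrt{z^2+4}\big),\qquad\varphi(z)=\frac1{2r(z)^2}-\ln r(z).
$$

Differentiating with the help of the identity $z=r-1/r$, we get

$$
\varphi'=-\frac1r,\qquad\varphi''=\frac1{1+r^2},\qquad|\varphi'''|\le\varphi''. \tag{2.10}
$$

Moreover, $z\le r(z)\le z+1$ for $z\ge0$.

Put $\sigma_i=s_i(\bar x)$, $z_i(x)=s_i(x)/\sigma_i$, and

$$
\theta=\tfrac1{16},\qquad W=1024n,\qquad\Lambda=64\ln(64nM).
$$

For weights $w>0$ with $\sum_iw_i\le2n$, define

$$
\begin{aligned}
F_w(x)={}&-2t\langle d,x\rangle+\sum_iw_i\varphi(z_i(x))\\
&+\frac W\Lambda\ln\Big(1+\sum_ie^{\Lambda(\theta/4-z_i(x))}\Big)+\frac\theta2\sum_iu_i(2-s_i(x))^2 .
\end{aligned} \tag{2.11}
$$

The second term makes the minimizer central. The third keeps it feasible even when some $w_i$ are tiny. The last makes $F_w$ strongly convex. We have

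$$
\nabla F_w(x)=-2td+\sum_iu_i^+(x)\,a_i,
$$

where

$$
u_i^+(x)=\frac{w_i}{\sigma_i\,r(z_i(x))}+\frac{q_i(x)}{\sigma_i}+\theta u_i(2-s_i(x)),\qquad
q_i(x)=\frac{We^{\Lambda(\theta/4-z_i(x))}}{1+\sum_le^{\Lambda(\theta/4-z_l(x))}}. \tag{2.12}
$$

For $x\in P$ all three terms of $u_i^+$ are nonnegative, and

$$
u_i^+(x)\ge\frac{w_i}{\sigma_i+s_i(x)}. \tag{2.13}
$$

**Lemma 4** *Let $\|\nabla F_w(x)\|_G^*\le\xi$. Then $s_i(x)>\sigma_i/64$ for all $i$, $t\rho(x)\le12n$, and*

$$
\langle u^+(x),s(y)\rangle\le\nu+2t\rho(y)\quad\forall y\in P. \tag{2.14}
$$

**Proof:**
Let $y_0=(1-\theta)x^*+\theta\bar x$. Then $z_i(y_0)\ge\theta$ and $t\rho(y_0)\le2n$. Take any $y\in P$, and write $z_i=z_i(y)$, $q_i=q_i(y)$. We have

$$
\langle\nabla F_w(y),y-y_0\rangle=2t\big(\rho(y)-\rho(y_0)\big)+\langle u^+(y),s(y_0)-s(y)\rangle. \tag{2.15}
$$

Let us estimate the contributions of the three terms of $u^+$ to the last product. For the first and third terms we drop $s(y_0)\ge0$ and use

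$$
\sum_i\frac{w_iz_i}{r(z_i)}\le2n,\qquad
\theta\sum_iu_i(2-s_i(y))s_i(y)\le2\theta\langle u,s(y)\rangle\le4n+\tfrac18t\rho(y). \tag{2.16}
$$

The second term contributes at least $\sum_iq_i(\theta-z_i)$. If $z_i\le\theta/2$, then $\theta-z_i\ge\theta/2$. If $z_i>\theta/2$, then $\theta-z_i\ge z_i-2z_i$, and

$$
2q_iz_i\le2Wz_ie^{-\Lambda z_i/2}\le W\theta e^{-\Lambda\theta/4}=1/M.
$$

Here we used that $ze^{-\Lambda z/2}$ decreases for $z\ge2/\Lambda$. So the second term contributes at least $\sum_iq_i\max\{z_i,\theta/2\}-1$. Substituting these bounds in (2.15), we get

$$
t\rho(y)+\sum_iq_i\max\{z_i,\theta/2\}\le10n+1+\langle\nabla F_w(y),y-y_0\rangle. \tag{2.17}
$$

Now let $y\in P$ belong to the segment $[y_0,x]$. By convexity of $F_w$ and (2.9),

$$
\langle\nabla F_w(y),y-y_0\rangle\le\langle\nabla F_w(x),y-y_0\rangle\le1.
$$

Hence the left-hand side of (2.17) is at most $12n$. If some $z_i\le\theta/4$, then $\sum_iq_i\ge W/2$, and this side is at least $W\theta/4=16n$. Thus $z_i(y)>\theta/4$ for all $i$ and all such $y$.

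The segment starts in $P$ and can leave it only through a point with a zero slack. Consequently it lies in $P$. Taking $y=x$, we obtain the first two statements.

Finally, (2.16) and (2.17) give $\langle u^+(x),s(x)\rangle\le18n$. For any $y\in P$,

$$
\langle u^+(x),s(y)\rangle=\langle u^+(x),s(x)\rangle+2t\langle d,x-y\rangle+\langle\nabla F_w(x),x-y\rangle\le18n+2t\rho(y)+1.
$$

This proves (2.14). $\square$

Consider the following scheme.

> **Procedure** $U(t,\bar x,u)$
>
> Set $w_i^0=n/M$. **For** $j=0,\dots,J-1$ **do**
>
> 1. Find $x_j$ with $\|\nabla F_{w^j}(x_j)\|_G^*\le\xi$.
> 2. Set $u^j=u^+(x_j)$, using (2.12) with $w=w^j$, and $b^j=s(\bar x)+s(x_j)$.
> 3. Compute $w^{j+1}$ by (2.1).
>
> **Return** $\bar x_+=(1-\epsilon)\hat x$ and $\bar u$, where $\hat x=\frac1J\sum_jx_j$ and $\bar u=\frac1J\sum_ju^j$. $\qquad$ (2.18)

**Theorem 1** *If $(\bar x,u)$ is $t$-centered and (2.8) holds, then $(\bar x_+,\bar u)$ is $2t$-centered.*

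**Proof:**
By induction on $j$, Lemma 4 and (2.13) give $u_i^j\ge w_i^j/b_i^j$, and Lemma 1 gives $\sum_iw_i^{j+1}\le2n$. So both lemmas apply at every step.

Since $0\le s_i(\hat x)\le2$, we have

$$
s_i(\bar x_+)=(1-\epsilon)s_i(\hat x)+\epsilon\ge\max\{\epsilon,\tfrac12s_i(\hat x)\}.
$$

Also, $2t\rho(\bar x_+)\le24n+2t\epsilon\psi^*\le25n$ by (2.8). This is (2.3). Averaging (2.14) gives (2.4). Finally, $b_i^j\le65\,s_i(x_j)$ by Lemma 4. Hence Lemma 1 yields

$$
(\|a_i\|^*_{G(\bar u)})^2\le130\,s_i(\hat x)\le260\,s_i(\bar x_+),
$$

which is (2.5). $\square$

## 3 Solving the problem with relative accuracy

The complete method is as follows.

> Compute $t=t_0$ and $(\bar x,u)$ by Lemma 3.
>
> **While** $t\langle d,\bar x\rangle<\nu/\delta$ **do** $\ (\bar x,u):=U(t,\bar x,u)$, $\ t:=2t$.
>
> **Return** $\bar x/\langle d,\bar x\rangle$. $\qquad$ (3.1)

**Theorem 2** *Method (3.1) calls procedure (2.18) at most $O(\ln\frac n\delta)$ times and returns a point of relative accuracy $\delta$ for (1.1). One more weighted system gives a feasible point of (1.2) with $\|\lambda\|_1\le(1+2\delta)/f^*$.*

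**Proof:**
Before each call, (2.3) gives $t\psi^*\le\nu+t\langle d,\bar x\rangle\le2\nu/\delta$. Hence Theorem 1 applies, and all pairs are centered. Since $t_0\psi^*\ge\sqrt{n/2}$, the number of calls is $O(\ln\frac n\delta)$.

At termination, $\psi^*\le\langle d,\bar x\rangle+\nu/t\le(1+\delta)\langle d,\bar x\rangle$. As $f(\bar x)\le1$, the output has objective value at most $(1+\delta)f^*$.

For the dual solution, consider the last call, with input $(t,\bar x,u)$, matrix $G=G(u)$ and output weights $\bar u$. The vector $e=\sum_i\bar u_ia_i-2td$ is the mean of the gradients from Step 1. Thus $\|e\|_G^*\le\xi$. Put

$$
\lambda_i=\frac{\bar u_i-u_i\langle a_i,G^{-1}e\rangle}{2t}.
$$

Then $\sum_i\lambda_ia_i=d$. By (2.4) with $y=0$, we have $\sum_i\bar u_i\le\nu+2t\psi^*$ and $\sum_iu_i\le3\nu/\delta$. The Cauchy–Schwarz inequality gives

$$
\sum_iu_i|\langle a_i,G^{-1}e\rangle|\le\xi\sqrt{3\nu/\delta}\le1.
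$$

Since $2t\psi^*\ge\nu/\delta$, we get $\|\lambda\|_1\le\psi^*+\frac{\nu+1}{2t}\le(1+2\delta)\psi^*$. Merging the coefficients of $a_i$ and $-a_i$ does not increase this norm. $\square$

It remains to implement Step 1 of (2.18).

**Lemma 5** *Under the assumptions of Section 2.3, the function $F=F_w$ satisfies*

$$
\theta G\preceq\nabla^2F(x)\preceq LG,\qquad|D^3F(x)[h,h,g]|\le H\,\|g\|_G\,\langle\nabla^2F(x)h,h\rangle
$$

*for all $x,h,g$, with $L=O(\frac{n\ln m}\delta)$ and $H=O(\frac{\ln m}{\sqrt\delta})$. Its minimizer $x_F$ satisfies $\|x_F-\bar x\|_G^2\le7\nu$.*

**Proof:**
The last term of (2.11) has the constant Hessian $\theta G$. By (2.7), a displacement $h$ changes each $z_i$ by at most $\chi\|h\|_G$, where $\chi=\sqrt{260/\epsilon}$. In view of (2.10), the second term has Hessian at most $2n\chi^2G$, and it satisfies the third-derivative bound with constant $\chi$.

The second and third derivatives of the logarithm of a sum of exponentials are the second and third central moments of the increments of the exponents. Hence the third term has Hessian at most $W\Lambda\chi^2G$, and it satisfies the third-derivative bound with constant $2\Lambda\chi$. Adding the terms gives $L$ and $H$.

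The last statement follows from Lemma 4, applied to $x_F$, and (2.6). $\square$

Since $(\|\nabla F(x)\|_G^*)^2\le2L(F(x)-F(x_F))$, it is enough in Step 1 to minimize $F$ with absolute accuracy $\xi^2/(2L)$. The inverse of this accuracy is polynomial in $m/\delta$.

**Theorem 3** *Method (3.1) has a deterministic implementation with*

$$
O\Big(\sqrt{\frac{n\ln m}\delta}\cdot\ln m\cdot\ln\frac n\delta\cdot\ln\frac m\delta\Big)
$$

*gradient iterations of $O(nm)$ operations each. The roundings take $O(n^2m\ln m\ln\frac n\delta)$ further operations.*

**Proof:**
In Step 1, apply the fast gradient method for strongly convex functions in the norm $\|\cdot\|_G$, starting from $\bar x$. After $k$ iterations its error is at most $L\|x_F-\bar x\|_G^2(1-\sqrt{\theta/L})^k$; see Section 2.2 of [12]. By Lemma 5, $O(\sqrt L\ln\frac m\delta)$ iterations suffice. Once $G^{-1}$ is known, each iteration takes $O(nm)$ operations.

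The norms in (2.1) can be computed exactly in $O(n^2m)$ operations. Both steps are executed $O(\ln m\ln\frac n\delta)$ times. $\square$

For the second implementation we use two known results.

**(A)** (Carmon et al. [3].) Let $F$ be convex, with $\nabla^2F\preceq LG$ and with the third-derivative bound of Lemma 5. Suppose a point within $G$-distance $R$ of a minimizer is given. Then $F$ can be minimized with absolute accuracy $\zeta$ by

$$
O\Big((1+HR)^{2/3}\,\ln^{O(1)}\big(2+HR+LR^2/\zeta\big)\Big)
$$

gradient evaluations and linear systems with matrices $G$ and $\nabla^2F(x)+\mu G$, $\mu>0$.

**(B)** (Spielman and Srivastava [15]; see also [6].) With probability at least $1-p$, a random projection gives all the estimates $\omega_i^j$ in (2.1), for one $j$, from $O(\ln\frac mp)$ systems with the matrix $G(u^j)$.

**Theorem 4** *Method (3.1) has a randomized implementation which, with probability at least $1-1/m$, solves (1.1) with relative accuracy $\delta$ using*

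$$
\tilde O\big((n/\delta)^{1/3}\big)
$$

*weighted systems and multiplications by the matrix $(a_1,\dots,a_m)$ or its transpose. The same bound holds for (1.2).*

**Proof:**
Use (A) in Step 1 with $R=\sqrt{7\nu}$. By Lemma 5, $HR=O(\sqrt{n/\delta}\,\ln m)$. So one execution of this step takes $\tilde O((n/\delta)^{1/3})$ gradients and systems.

The matrix $\nabla^2F_w(x)+\mu G$ has the form $G(u')$, $u'>0$, minus an operator of rank one. By the Sherman–Morrison formula, a system with this matrix reduces to two weighted systems.

Use (B) in Step 3 and in Lemma 3. There are $O(\ln m\ln\frac n\delta)$ such computations, so we can take $p^{-1}=O(m\ln m\ln\frac n\delta)$ and apply the union bound. Theorem 2 completes the proof. $\square$

The weights in (3.1) need not be stored. The weight of a row is an explicit function of that row and of polylogarithmically many earlier vectors and $n\times n$ matrices. Hence the method can run with $\tilde O(n^2)$ real numbers in memory, reading the rows $O(1)$ times per system. The next section concerns methods of this kind.

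## 4 Lower complexity bound

A *sequential method* reads the rows $a_1,\dots,a_m$ in the given order, in several passes, and keeps at most $S$ bits between consecutive rows. Its updates and its output may be arbitrary functions of the memory, the current row and position, and free random bits. Passes spent on preconditioning are counted with the others.

**Theorem 5** *Fix $\eta\in(0,\frac12)$ and $c\ge1$. There exist constants $\delta_0=\delta_0(\eta)>0$ and $C=C(\eta,c)$ such that the following holds for all sufficiently large $n$ and all $\delta\in[n^{-1/2+\eta},\delta_0]$. Suppose a sequential method with $S\le n^c$ solves, with relative accuracy $\delta$ and probability at least $\frac23$, every problem (1.1) with $m\le n^C$ and integer data bounded by $n^C$. Then it makes at least $(n/\delta)^{1/3}/\ln^Cn$ passes in the worst case.*

### 4.1 Composition of permutations

Let $N$ be even, and let $\pi_1,\dots,\pi_T$ be independent uniform permutations of $[N]$. Put $p_0=1$ and $p_t=\pi_t(p_{t-1})$. The next lemma is a variant of the pointer-chasing bound of [14].

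**Lemma 6** *A method with $S$ bits of memory that reads $\pi_T,\dots,\pi_1$ in this order $T-1$ times guesses the parity of $p_T$ with probability at most $\frac12+\sqrt{T^3S/N}$.*

**Proof:**
Fix the random bits. Record the memory after each permutation, and also record $p_j$ at the end of pass $j$. Each entry of this record is a function of the earlier entries and of one permutation. Hence, given any initial part of the record, the permutations are independent. Moreover, an entry changes only the conditional law of the permutation that produced it.

Let $Y_j$ be the record after pass $j$. Let $e_j$ be the expected total variation distance between the law of $p_{j+1}$ given $Y_j$ and the uniform law. Clearly $e_0=0$.

For $j\ge1$, let $Y$ be the record just after $\pi_{j+1}$ is read in pass $j$. The law of $p_j$ given $Y$ is its law given $Y_{j-1}$. The law of $\pi_{j+1}$ given $Y_j$ is its law given $Y$. Denote by $\Delta_p(Y)\in[0,1]$ the distance from the uniform law of $\pi_{j+1}(p)$ given $Y$. Then

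$$
e_j=\mathbb E\,\Delta_{p_j}(Y)\le e_{j-1}+\frac1N\,\mathbb E\sum_p\Delta_p(Y).
$$

Only $j$ entries of $Y$ are produced by $\pi_{j+1}$. So the mutual information of $\pi_{j+1}$ and $Y$ is at most $TS$.

By [2], a uniform permutation satisfies $\mathbb E\prod_pg_p(\pi(p))\le\prod_p\|g_p\|_2$ for all $g_p\ge0$, where the norms refer to the uniform law on $[N]$. For any law on permutations, take $g_p$ to be the square root of its $p$th marginal density. The variational formula for relative entropy then shows that the relative entropies of the $N$ marginals sum to at most twice that of the law.

Pinsker's and Jensen's inequalities now give $e_j\le e_{j-1}+\sqrt{TS/N}$. Hence $e_{T-1}\le\sqrt{T^3S/N}$. $\square$

### 4.2 Multiscale kernels

We now encode the composition by linear functions of few variables. We need kernels of low rank that distinguish the true trajectory from all others and almost never decrease along a step.

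Fix integers $k,\ell\ge1$ and a prime $B$. Put

$$
\tau=\lceil(k+1)\log_2N\rceil,\qquad T=\ell B^{k+1},\qquad C_j=\ell(2\tau)^{k-j}\ \ (0\le j\le k),\qquad V=2BC_0.
$$

Let $L_j=\ell B^{k+1-j}$ for $1\le j\le k+1$. For $j\le k$, split the nonnegative integers into *windows of level $j$*, of length $L_j$. The position of $t$ in its window is described by the digit

$$
d_j(t)=\lfloor(t\bmod L_j)/L_{j+1}\rfloor\in\{0,\dots,B-1\}.
$$

A *label* is a vector $\alpha\in[N]^{k+1}$. Its last entry is the *pointer*, and its first $k$ entries are the *keys*. The map $\Phi_t$ applies $\pi_t$ to the pointer and then copies the new pointer into key $j$ for every $j\le k$ with $L_j\mid t$. We call step $t$ *special* if $L_k\mid t$, and *ordinary* otherwise.

For any prime $q$, one can assign words in $[q]^q$ to $N^{k+1}$ objects so that the words of different objects agree in at most $\tau$ positions. This is trivial for $q\le\tau$. For $q>\tau$, use the values of distinct polynomials of degree at most $\tau$ over the field with $q$ elements.

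In this way, assign a word $c^j(\alpha)\in[B]^B$ to each sequence of the first $j$ keys, for $j=1,\dots,k$. Choose a prime $q\in[2V\tau,4V\tau]$ and assign a word $\hat c(\alpha)\in[q]^q$ to each full label.

For labels $\alpha,\beta$, let $m_j(t)=1$ if, for every $i\le j$, the words $c^i(\alpha)$ and $c^i(\beta)$ agree in position $d_i(t)$. Otherwise let $m_j(t)=0$. In particular, $m_0=1$. Define

$$
R_t^j=C_j\sum_{t'}m_j(t')\quad(1\le j<k),\qquad R_t^k=\sum_{t'}m_k(t'),\qquad R_t=\sum_{j=1}^kR_t^j.
$$

In the first sum, $t'$ runs over the multiples of $L_{j+1}$ with $t'>t$ in the level-$j$ window of $t$. In the second, it runs over all $t'\ge t$ in the level-$k$ window of $t$. Note that

$$
0\le R_t\le B\sum_{j\ge1}C_j\le V/2.
$$

Let $h(\alpha,\beta)$ be the fraction of positions in which $\hat c(\alpha)$ and $\hat c(\beta)$ agree. The number $A_t=V+R_t(\beta,\beta)\le\frac32V$ does not depend on $\beta$. Our kernel is

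$$
K_t(\alpha,\beta)=A_t\,m_k(t)\,h(\alpha,\beta)-R_t(\alpha,\beta).
$$

The term $R_t$ is a reserve that pays for the errors of $h$ at future steps. We have $K_t(\beta,\beta)=V$, and the choice of $q$ gives

$$
0\le K_t(\alpha,\beta)+R_t(\alpha,\beta)\le m_k(t)\qquad\text{for }\alpha\ne\beta. \tag{4.1}
$$

In particular, $-V/2\le K_t\le1$ for different labels. Put $\gamma_t=C_0$ if $L_1\mid t$, and $\gamma_t=0$ otherwise.

**Lemma 7** *For all labels $\alpha,\beta$ and all $t\ge1$, the number*

$$
K_t(\Phi_t\alpha,\Phi_t\beta)-K_{t-1}(\alpha,\beta)+\gamma_t
$$

*belongs to $[0,2]$ if step $t$ is ordinary, and to $[0,2V]$ if it is special.*

**Proof:**
For $\alpha=\beta$ the number equals $\gamma_t$. So let $\alpha\ne\beta$. Below, $R_{t-1}$ is evaluated at the old labels and $R_t$ at the new ones.

At an ordinary step, $\Phi_t$ is injective and does not change the keys. Hence $R_t=R_{t-1}-m_k(t-1)$, and the statement follows from (4.1).

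At a special step, the upper bound follows from $-V/2\le K\le V$ and $C_0\le V/2$. If $\Phi_t\alpha=\Phi_t\beta$, the number is at least $V-1$.

It remains to consider $\Phi_t\alpha\ne\Phi_t\beta$. Let $j$ be the smallest index with $L_j\mid t$. Each new label is determined by its first $j$ keys, so these sequences of keys differ. Therefore, for every $i\ge j$, the new words $c^i$ agree in at most $\tau$ positions. This gives

$$
\sum_{i\ge j}R_t^i\le\tau\,m_{j-1}(t)\sum_{i\ge j}C_i\le C_{j-1}\,m_{j-1}(t). \tag{4.2}
$$

The first $j-1$ keys do not change. Thus, if $j\ge2$,

$$
\sum_{i<j}R_t^i=\sum_{i<j}R_{t-1}^i-C_{j-1}\,m_{j-1}(t).
$$

If $j=1$, the right-hand side of (4.2) equals $\gamma_t$. In both cases $R_t\le\sum_{i<j}R_{t-1}^i+\gamma_t$.

On the other hand, $R_{t-1}^k=m_k(t-1)$. So (4.1) yields

$$
K_t(\Phi_t\alpha,\Phi_t\beta)\ge-R_t,\qquad K_{t-1}(\alpha,\beta)\le-\sum_{i<j}R_{t-1}^i.
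$$

The lower bound follows. $\square$

The kernel $K_t$ is a linear combination of equality tests between a function of $\alpha$ and the same function of $\beta$. There are $q$ tests with $qB^k$ possible values, and at most $(k+\ell)B\le V$ tests with at most $B^k$ values. All coefficients are bounded by $V$. Hence

$$
K_t(\alpha,\beta)=\langle\phi_t(\alpha),\chi_t(\beta)\rangle,\qquad\phi_t(\alpha)\in\{0,1\}^D,\quad\|\chi_t(\beta)\|_\infty\le V, \tag{4.3}
$$

with $D\le17V^2\tau^2B^k$. These vectors do not depend on the permutations.

### 4.3 The hard problems

**Proof of Theorem 5:**
Introduce variables $y_0,\dots,y_T\in R^D$, and put $Z_t(\alpha)=\langle\phi_t(\alpha),y_t\rangle$. Let $\alpha_0=(1,\dots,1)$ and $\alpha_t=\Phi_t\alpha_{t-1}$. The pointer of $\alpha_t$ is $p_t$. Consider the following affine functions $g(y)$, with widths $\omega$.

| Function $g$ | Range | Width $\omega$ |
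|---|---|---|
| $Z_0(\alpha_0)-V$ | one function | $1$ |
| $Z_t(\Phi_t\alpha)-Z_{t-1}(\alpha)+\gamma_t$ | $1\le t\le T$, all $\alpha$ | $1$ for ordinary steps, $V$ for special steps |
| $1-Z_T(\alpha)$ | all $\alpha$ with odd pointer | $V$ |

Put $x=(y,1)$, so that $d$ is the last basis vector. For each $g$, include a row $a$ with $\langle a,x\rangle=1-g(y)/\omega$. Include also all basis vectors divided by $V$. Then the rows span the space. The number of variables is

$$
(T+1)D+1\le35\,\ell^3B^{2k+3}(2\tau)^{2k+2}. \tag{4.4}
$$

It can be increased by adding variables that occur only in the basis rows.

If $p_T$ is even, take $y_t=\chi_t(\alpha_t)$. By (4.1), (4.3) and Lemma 7, every function satisfies $0\le g\le2\omega$. Hence $f^*\le1$.

If $p_T$ is odd, add the $T+2$ functions along the trajectory $\alpha_0,\dots,\alpha_T$. Their sum is identically

$$
1-V+BC_0=1-V/2\le-V/4.
$$

There are $B^k$ special steps, so the sum of their widths is at most $1+T+VB^k+V\le2VB^k$. Hence $f^*\ge1+\frac1{8B^k}$.

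Let us choose the parameters. Take $k=\lceil2/\eta\rceil$ and $\delta_0=2^{-k-4}$. Let $B$ be the largest prime with $8B^k\delta<1$. By Bertrand's postulate, $B^k\ge2^{-k-3}/\delta$. Let $N$ be the smallest even integer not less than $100n^{c+3}$. Then $\tau=O(\ln n)$, and

$$
B^{2k+3}\le\delta^{-2-3/k}\le n^{1-\eta}.
$$

So, for large $n$, there is a largest integer $\ell\ge1$ for which the right-hand side of (4.4) does not exceed $n$. For this $\ell$,

$$
n\ge T=\ell B^{k+1}=\Omega\Big(\frac{(n/\delta)^{1/3}}{(\ln n)^{(2k+2)/3}}\Big).
$$

The number of rows is at most $(T+1)N^{k+1}+n+1$, which is polynomial in $n$. Multiplying all rows by $V$ makes the data polynomially bounded integers and does not affect relative accuracy.

The rows of step $t$ depend only on $\pi_t$, and the remaining rows are fixed. Arrange the steps in the order $t=T,\dots,1$. Suppose that the method makes at most $T-2$ passes. With one more pass and one more bit, we can test whether its output satisfies $f(x)\le1+\delta$ in the original scale. This determines the parity of $p_T$ with probability at least $\frac23$. But $\sqrt{T^3(S+1)/N}\le50^{-1/2}<\frac16$, which contradicts Lemma 6. Hence at least $T-1$ passes are necessary. $\square$
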